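# An Exact Condition for Input-Output Monotonicity of Voltage Dynamics with Limited Exciters in the High-Gain Limit

Claude

*Autonomous unpublished manuscript*

*Abstract*—**Voltage control relies on the expectation that higher references, higher initial internal voltages and more load shedding never lower a voltage trajectory. High regulator gains destroy the cooperative structure that would justify this expectation. This paper shows that excitation limits can restore the ordering, and determines exactly when they do. The model is the nonlinear voltage subsystem of synchronous generators and grid-forming converters, with exciter lags and limits, constant inputs and no swing dynamics. The network Jacobian is assumed to be a P-matrix, and each exciter is assumed to have reserve in both directions. At fixed load, the subsystem is input-output monotone in the high-gain limit if and only if two sign conditions hold and the voltage sensitivity matrix is diagonally dominant when weighted by the field-forcing rates. One further sign condition gives the exact criterion for load shedding when each unit feels the network only through its terminal voltage. Under these conditions, the ordering error at a large finite gain K is O(K^(−1/2)) uniformly in time. Without exciter lags it is O(1/K), and it vanishes if all references are separated by an explicit margin, which is sharp.**

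## I. Introduction

Voltage in a modern power system is regulated jointly by synchronous generators (SGs) and grid-forming (GFM) converters. Operators commonly assume that a stronger corrective action gives higher voltages at all buses and at all times. When this is true, two simulations bracket a whole range of actions, and the smallest adequate action can be found by bisection.

Monotone system theory [1], [2] is the natural tool for examining this assumption. It was applied to systems with constant power loads in [3], and to slow reactive power loops in [4]. A mixed monotone embedding of the voltage subsystem was constructed in [5]. An exact threshold for static voltage monotonicity on a single branch was derived in [6].

The closest work is that of Li, Liao, Zhang, Zhang and Gan [7]. They find that the reduced voltage subsystem is cooperative at low excitation gains and competitive at high gains. In the second case they argue for input-output monotonicity by neglecting the off-diagonal terms of a diagonally dominant matrix, and they leave the exact condition as an open problem. Since static exciters usually have high gains, this is the case of main practical interest.

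The neglected terms matter. Section VI gives a diagonally dominant system whose responses reverse their order by a fixed amount, however large the gain. A real high-gain exciter, however, reaches its limit after a small voltage error. This paper adds those limits to the model of [7] and solves the resulting problem in the high-gain limit, under the two assumptions of Section II.

Theorem 1 is a necessary and sufficient condition for a given nonlinear network, which may be lossy and meshed. Like the classical Kamke condition, it is checked point by point from derivatives of the model, but it applies to systems whose states do not stay ordered. Theorem 2 bounds the error at finite gain. A further consequence is that, under these conditions, coordinated excitation without overshoot cannot improve on the local regulators at any unit or at any time, apart from an error that vanishes at high gain.

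Several ingredients are classical. Diagonal dominance is a known sufficient condition for sliding modes [8]. Lemma 1(a) is a quantitative form of the comparison principle for M-functions [9]. The time-shift argument in Section V.B comes from monotone system theory [2], and related comparison theorems exist for reflected processes [10]. The contribution here is the characterization of output order, including necessity, and the finite-gain estimate.

Section II gives the model, and Section III introduces the conditions. Section IV states the main results, and Section V proves them. Examples and conclusions follow.

## II. The Model of Power System with Excitation Limits

### A. The Model of SGs and GFM Converters

Consider $n$ units. Let $V$, $E$, $e$ and $u$ be the vectors of terminal voltage magnitudes, internal voltages, excitation voltages and references. Let $q\in\mathbb R^m$ be the amounts of load shed. Unless stated otherwise, $u$ and $q$ are constant for $t\ge0$.

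As in [7], swing dynamics is left out. The angles may be frozen or eliminated algebraically. The voltage subsystem is

$$E=\Phi(V,q),\qquad \dot E_i=f_i(V,q)+e_i/T_i, \tag{1}$$

$$\tau_i\dot e_i=K_i(u_i-V_i)-e_i,\qquad e_i^-\le e_i\le e_i^+ . \tag{2}$$

Here $\Phi$ is obtained by solving the network and stator equations for the internal voltages. For a single-axis SG,

$$T_i=T'_{d0},\qquad T_if_i=-E_i-(x_d-x_d')I_d .$$

For a GFM converter with virtual synchronous machine control, $T_i$ is the integrator time constant and

$$T_if_i=K_q(Q_{ref}-Q_e).$$

The limiter in (2) is of the non-windup type [11]: $\dot e_i$ is set to zero when $e_i$ is on a limit and the right-hand side points outward. The reduced-order case $\tau_i=0$ is allowed, and then $e_i$ is $K_i(u_i-V_i)$ clipped to its limits. Write $d_i=e_i^+-e_i^-$.

### B. Standing Assumptions

The functions $\Phi$ and $f$ are $C^2$ on an open box $\Omega=\mathcal V\times\mathcal Q$, with points $p=(V,q)$. Put

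$$A=\partial\Phi/\partial V,\qquad Z=A^{-1}=\partial V/\partial E .$$

*Assumption 1*: At every point of $\Omega$, $A$ is a P-matrix, that is, all its principal minors are positive.

Thus the network equations stay regular when any subset of the units holds its terminal voltages. The assumption holds, for example, if $Z$ is strictly diagonally dominant with positive diagonal.

*Assumption 2*: The *field-forcing rates*

$$r_i^+=f_i+e_i^+/T_i,\qquad r_i^-=-f_i-e_i^-/T_i \tag{3}$$

are positive on $\Omega$.

In other words, the excitation needed to hold $E_i$ constant lies strictly between the limits. Note that $-r_i^-\le\dot E_i\le r_i^+$ always.

The symbol $\succeq$ denotes the componentwise order, $\mathbf 1$ the vector of ones and $\|\cdot\|$ the maximum norm. For two points or trajectories, $\Delta V=V^1-V^2$, and likewise for other quantities. The letters $c$ and $C$ denote positive constants that may change from line to line.

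If a differentiable map $F$ has a P-matrix Jacobian throughout a box, then $\max_k(x_k-x_k')(F_k(x)-F_k(x'))>0$ for all $x\ne x'$ in the box [12]. Hence $E$ and $q$ determine $V$. System (1)–(2) is then a locally Lipschitz equation projected on a box, and it has unique solutions while it remains in $\Omega$ [13].

On every compact box $\mathcal B\subset\Omega$ there is also a constant $c$ such that

$$\max_k\,(V_k-V_k')\big(\Phi_k(V,q)-\Phi_k(V',q)\big)\ge c\|V-V'\|^2 . \tag{4}$$

Otherwise, take a convergent sequence of pairs along which the left side divided by $\|V-V'\|^2$ tends to zero. Distinct limit points contradict the quoted result for $\Phi$. Equal limit points give a unit vector $x$ with $\max_kx_k(Ax)_k\le0$, which contradicts it for the linear map $A$.

## III. Sign Pattern and Dominance of the Voltage Subsystem

### A. The Conditions

For $k\ne i$, with $1\le k\le n+m$, define

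$$G_{ik}=\frac{\partial f_i}{\partial p_k}-\frac{1}{A_{ii}}\frac{\partial f_i}{\partial V_i}\frac{\partial\Phi_i}{\partial p_k}. \tag{5}$$

This is the derivative of $f_i$ with respect to $p_k$ when $V_i$ adjusts to keep $E_i$ fixed. Each condition below is required at every point of $\Omega$, for all distinct units $i,k$ and all loads $l$.

- **(C1)** $A_{ik}\le0$.
- **(C2)** $G_{ik}\ge0$.
- **(C3)** $Z_{ii}r_i^-\ge\sum_{k\ne i}Z_{ik}r_k^+$ and $Z_{ii}r_i^+\ge\sum_{k\ne i}Z_{ik}r_k^-$.
- **(L1)** $\partial\Phi_i/\partial q_l\le0$.
- **(L2)** $G_{i,n+l}\ge0$.

Under Assumption 1, (C1) makes $A$ a nonsingular M-matrix, so $Z$ is entrywise nonnegative [14]. Condition (C3) says that each unit can hold its voltage when all the others push against it at full strength.

The drift is called *local* if $f_i=\varphi_i(E_i,V_i)$ with $\partial\varphi_i/\partial V_i\ge0$ for every $i$. In that case

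$$G_{ik}=-\frac{1}{A_{ii}}\frac{\partial\varphi_i}{\partial V_i}\frac{\partial\Phi_i}{\partial p_k}, \tag{6}$$

so (C1) implies (C2), and (L1) implies (L2).

### B. The Lossless Decoupled Model

Let $W$ be the load-bus voltages, let $U=(V,W)$, and let $x_i$ be the transient or outlet reactance of unit $i$. The lossless decoupled equations are

$$(BU)_i=(E_i-V_i)/x_i,\qquad (BU)_l+I_l(W_l,q)=0 . \tag{7}$$

The matrix $B$ has nonpositive off-diagonal entries. The reactive load currents $I_l$ are nonincreasing in $q$ and may include constant power terms.

Suppose that (7) has a smooth branch $W=H(V,q)$ over $\Omega$ on which

$$J=B+\operatorname{diag}(1/x_i,\ \partial I_l/\partial W_l)$$

is a nonsingular M-matrix. This is the usual high-voltage condition. The load block of $J$ then has a nonnegative inverse, so $H$ is nondecreasing and (L1) holds. Also, $A$ is $\operatorname{diag}(x_i)$ times a Schur complement of $J$, which gives Assumption 1 and (C1) [14].

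In this model $I_d=(E_i-V_i)/x_i$ and $Q_e=V_i(E_i-V_i)/x_i$. The drift is therefore local provided $x_d\ge x_d'$ for the SGs and $E_i\le2V_i$ for the converters. Of the five conditions, only (C3) then remains to be checked.

### C. A Static Comparison Lemma

Whenever $q^1=q^2$ below, $q$ is a fixed parameter and (L1) and (L2) are not needed.

*Lemma 1*: Let $\mathcal B\subset\Omega$ be a compact box, and assume (C1) and (L1). There is $L\ge1$ such that the following statements hold for $\alpha\ge0$ and $p^1,p^2\in\mathcal B$ with $\Delta q\succeq-\alpha\mathbf 1$.

(a) If each unit satisfies $\Delta E_i\ge-\alpha$ or $\Delta V_i\ge-\alpha$, then $\Delta V\succeq-L\alpha\mathbf 1$.

(b) Assume also (C2) and (L2). If $\Delta V\succeq-\alpha\mathbf 1$ and $|\Delta E_i|\le\alpha$, then $\Delta f_i\ge-L\alpha$.

*Proof*: (a) Let $N=\{i:\Delta V_i<-\alpha\}$. Let $V'$ equal $V^2$ on $N$ and $V^1$ elsewhere. Then $(V',q^1)\succeq p^2-\alpha\mathbf 1$. For $i\in N$ we have $V_i'=V_i^2$, so (C1) and (L1) give

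$$\Phi_i(V',q^1)\le E_i^2+C\alpha\le\Phi_i(V^1,q^1)+(C+1)\alpha .$$

The vector $V'-V^1$ is nonnegative and supported on $N$. By (4), $c\|V'-V^1\|\le(C+1)\alpha$, which proves (a).

(b) Since $f_i$ is bounded on $\mathcal B$, it suffices to treat small $\alpha$. The componentwise maximum of $p^1$ and $p^2$ is within $\alpha$ of $p^1$. Since $A_{ii}$ is bounded below near $\mathcal B$, changing its $i$th coordinate by $O(\alpha)$ gives a point $p'\in\Omega$ with

$$\Phi_i(p')=E_i^2,\qquad \|p'-p^1\|\le C\alpha,\qquad p_k'\ge p_k^2\quad(k\ne i).$$

Move the coordinates other than $V_i$ linearly from their values at $p^2$ to their values at $p'$. By (C1) and (L1), at each stage $\Phi_i\le E_i^2$ for $V_i=V_i^2$, and $\Phi_i\ge E_i^2$ for $V_i=V_i'$. So exactly one value of $V_i$ gives $\Phi_i=E_i^2$, and it varies smoothly by the implicit function theorem.

Along this path the derivative of $f_i$ is $\sum_{k\ne i}G_{ik}(p_k'-p_k^2)\ge0$. Hence $f_i(p^2)\le f_i(p')\le f_i(p^1)+C\alpha$. ∎

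## IV. Monotonicity Concepts and Main Results

A *scenario* consists of an initial state and constant inputs, with $(V(0),q)\in\Omega$ and $u\in\mathcal V$. Two scenarios are *ordered* if

$$\Delta E(0)\succeq0,\qquad\Delta e(0)\succeq0,\qquad\Delta u\succeq0,\qquad\Delta q\succeq0 .$$

Here $e(0)$ includes only the units with $\tau_i>0$. Input-output monotonicity in the sense of [7] asks that ordered scenarios produce ordered voltages.

*Definition 1*: An ordered pair *keeps its order at high gain* if, for every compact box $\mathcal B\subset\Omega$ and every $\delta>0$, there is $K_0$ such that $\min_iK_i\ge K_0$ implies $\Delta V(t)\succeq-\delta\mathbf 1$ until either trajectory leaves $\mathcal B$.

*Definition 2*: The system is *high-gain monotone at fixed load* if every ordered pair with $\Delta q=0$ keeps its order at high gain. It is *high-gain monotone under load shedding* if every ordered pair does.

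The limits and lags are held fixed as the gains grow.

*Theorem 1*: Let Assumptions 1 and 2 hold.

(a) The system is high-gain monotone at fixed load if and only if (C1), (C2) and (C3) hold.

(b) For high-gain monotonicity under load shedding, (C1)–(C3) and (L1) are necessary. Together with (L2), they are sufficient.

(c) If the drift is local, the system is high-gain monotone under load shedding if and only if (C1), (C3) and (L1) hold.

In the setting of Section III.B, with Assumption 2, the exact condition is therefore (C3) alone.

Sufficiency holds in a stronger form.

*Theorem 2*: Let Assumptions 1 and 2 and (C1)–(C3) hold. Take an ordered pair, and assume (L1) and (L2) if $\Delta q\ne0$. Let $\mathcal B\subset\Omega$ be a compact box whose interior contains $(V^j(0),q^j)$ and $(u^j,q^j)$ for $j=1,2$. Define

$$\beta_i=\max_{\mathcal B}\frac{Z_{ii}}{T_i},\qquad \gamma_i=d_i\sqrt{\frac{\beta_i\tau_i}{K_i}}, \tag{8}$$

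$$\eta=\max_i\ \max\Big\{\frac{d_i}{K_i}+3\gamma_i-\Delta u_i,\ \frac{\gamma_i}{2\beta_iT_i}\Big\}. \tag{9}$$

If $K=\min_iK_i$ is sufficiently large, both trajectories stay in $\mathcal B$ and

$$V^1(t)\succeq V^2(t)-C\eta\mathbf 1\qquad\text{for all }t\ge0 . \tag{10}$$

The constant $C$ depends only on $\mathcal B$, $\Phi$, $f$, the $T_i$ and the limits.

The error is thus $O(K^{-1/2})$, and it is $O(1/K)$ if all $\tau_i=0$. If all $\tau_i=0$ and $\Delta u_i\ge d_i/K_i$ for every unit, the order is exact. Section VI.B shows that this margin is sharp. Any smooth nondecreasing function of $(V,q)$, such as a load-bus voltage in Section III.B, inherits these estimates.

## V. Input-Output Monotonicity of Voltage Trajectories

### A. Sufficiency

The internal voltages need not stay ordered. Instead, each unit is ordered by its internal voltage while it approaches its reference, and by its terminal voltage afterwards. Lemma 1(a) accepts either kind of information.

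*Lemma 2*: Assume (C1), (C2), (L1) and (L2). Consider two trajectories of (1) in $\mathcal B$, driven by arbitrary bounded measurable excitations, with $\Delta E(0)\succeq0$ and $\Delta q\succeq0$. Suppose there are $\eta\ge0$ and times $s_i\le s$ such that

$$\int_0^{s_i}\max\{e_i^2-e_i^1,0\}\,dt\le T_i\eta,\qquad \Delta V_i(t)\ge-\eta\quad(t\ge s_i). \tag{11}$$

Then $\Delta V(t)\succeq-L\exp(L^2s)\,\eta\mathbf 1$ for all $t\ge0$.

*Proof*: Put

$$\mu(t)=\max\Big\{\eta,\ \max_i\ \max_{0\le t'\le\min(t,s_i)}\big(-\Delta E_i(t')\big)\Big\}.$$

Lemma 1(a) gives $\Delta V(t)\succeq-L\mu(t)\mathbf 1$.

Suppose that $t\le s_i$ and $\Delta E_i(t)<0$. Between the last preceding zero of $\Delta E_i$ and $t$, we have $|\Delta E_i|\le\mu$. Lemma 1(b), with $\alpha=L\mu$, gives $\Delta f_i\ge-L^2\mu$ on that interval. Integrating (1) and using (11),

$$-\Delta E_i(t)\le\eta+L^2\int_0^t\mu(t')\,dt' .$$

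The same bound therefore holds for $\mu(t)$. By Gronwall's inequality, $\mu(s)\le\eta\exp(L^2s)$, and $\mu$ is constant after time $s$. ∎

The next lemma concerns a single regulator. Let $(y,w)$ be either of the pairs

$$\big(u_i-V_i-e_i^+/K_i,\ \ e_i^+-e_i\big), \tag{12}$$

$$\big(V_i-u_i+e_i^-/K_i,\ \ e_i-e_i^-\big). \tag{13}$$

Thus $y$ measures how far the voltage lies below or above the linear band of the regulator, and $w\in[0,d_i]$ is the unused excitation.

*Lemma 3*: Assume (C1) and (C3). While the trajectory is in $\mathcal B$, the following statements hold.

(a) For $t\ge t_0$, $\ y(t)\le\big(\max\{y(t_0),0\}^2+\gamma_i^2\big)^{1/2}$.

(b) If $y>\gamma_i$ on $[0,t)$, then $\int_0^tw\,dt'\le\gamma_i/(2\beta_i)$.

*Proof*: For the pair (13), $\dot E_i=-r_i^-+w/T_i$. Since $\dot V=Z\dot E$ and $Z$ is nonnegative, (C3) gives

$$\dot y\le Z_{ii}\big(-r_i^-+w/T_i\big)+\sum_{k\ne i}Z_{ik}r_k^+\le\beta_iw . \tag{14}$$

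The other half of (C3) gives $\dot y\le\beta_iw$ for the pair (12).

If $\tau_i=0$, then $y>0$ forces $w=0$, and both claims follow.

Let $\tau_i>0$ and $y>0$. By (2), $\tau_i\dot w=-K_iy-w$ while $w>0$, and $w$ stays at zero once it arrives there. Hence, almost everywhere on $\{y>0\}$,

$$\frac{d}{dt}\Big(y^2+\frac{\beta_i\tau_i}{K_i}w^2\Big)\le2\beta_iyw-2\beta_iyw=0 .$$

The second term in parentheses is at most $\gamma_i^2$. Integrating from the last zero of $y$, or from $t_0$ if there is none, proves (a).

In case (b), $w$ falls to zero at a rate of at least $K_i\gamma_i/\tau_i$. Its integral is therefore at most $d_i^2\tau_i/(2K_i\gamma_i)=\gamma_i/(2\beta_i)$. ∎

*Proof of Theorem 2*: By Lemma 3(a), $V_i^j(t)$ stays within $O(K^{-1/2})$ of the interval between $V_i^j(0)$ and $u_i^j$. For large $K$, neither trajectory can reach the boundary of $\mathcal B$.

Use the pair (12) for trajectory 1 and the pair (13) for trajectory 2, and denote them by $(y_i^j,w_i^j)$. Let $t_i^j$ be the first time at which $y_i^j\le\gamma_i$, and put $s_i=\max\{t_i^1,t_i^2\}$.

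We have $\dot E_i^1=r_i^+-w_i^1/T_i$ and $\dot E_i^2=-r_i^-+w_i^2/T_i$. Let $r_0>0$ be the smallest forcing rate on $\mathcal B$. Lemma 3(b) gives

$$r_0t_i^j\le\max_{\mathcal B}\Phi_i-\min_{\mathcal B}\Phi_i+\frac{\gamma_i}{2\beta_iT_i}.$$

For large $K$ the last term is at most 1. So all $s_i$ are bounded by a constant $s$ that is independent of the gains and the scenarios.

Next, $e_i^2-e_i^1\le\min\{w_i^1,w_i^2\}$. Applying Lemma 3(b) to the trajectory with $t_i^j=s_i$ gives the first inequality in (11).

For $t\ge s_i$, Lemma 3(a) gives

$$\Delta u_i-\Delta V_i-d_i/K_i=y_i^1+y_i^2\le2\sqrt2\,\gamma_i\le3\gamma_i .$$

This is the second inequality in (11). Lemma 2 now yields (10). ∎

Since $\eta\to0$ as $K\to\infty$, the sufficiency statements of Theorem 1 follow, using (6) for part (c).

### B. Necessity

Assume that the system is high-gain monotone at fixed load. The order at $t=0$ shows that $Z$ is entrywise nonnegative.

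Fix $p^*=(V^*,q^*)\in\Omega$ and a compact box $\mathcal B$ with $p^*$ in its interior. In $\mathcal B$, $\|\dot V\|\le M$, where $M$ does not depend on the gains. So there is $\bar t>0$ such that all trajectories starting near $p^*$ remain in $\mathcal B$ on $[0,\bar t]$.

Let all $K_i=K\to\infty$. By the Arzelà–Ascoli theorem, the trajectories of any such scenario converge uniformly along a subsequence. Call the limit a *relay trajectory*. It satisfies $E=\Phi(V,q)$ and, almost everywhere,

$$-r_i^-\le\dot E_i\le r_i^+,\qquad \dot E_i=r_i^+\ \text{ if }V_i<u_i,\qquad \dot E_i=-r_i^-\ \text{ if }V_i>u_i . \tag{15}$$

Indeed, on a compact interval where $V_i\ne u_i$, the exciter reaches its limit within time $O(1/K)$ and stays there.

By Definition 1, ordered scenarios have ordered relay trajectories along a common subsequence. Uniqueness of relay trajectories will not be needed.

#### 1) Necessity of (C3)

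Suppose that $\sum_{k\ne i}Z_{ik}r_k^+>Z_{ii}r_i^-$ at $p^*$. For small $\delta>0$, take

$$V(0)=V^*,\qquad e(0)=e^+,\qquad u_i=V_i^*+\delta^2,\qquad u_k=V_k^*+\delta\quad(k\ne i).$$

For $0<h\le\delta^2/(2M)$ and large $K$, all exciters stay on their ceilings during $[0,h]$. The state at time $h$ is then independent of $K$, and $E(h)\succeq E(0)$ by Assumption 2. The trajectory shifted by $h$ thus belongs to a larger scenario. In the limit, $V(t+h)\succeq V(t)$. Hence every voltage of the relay trajectory is nondecreasing on $[0,\bar t]$.

Before time $\delta/M$, all units $k\ne i$ are below their references. By (15),

$$\dot V_i\ge\sum_{k\ne i}Z_{ik}r_k^+-Z_{ii}r_i^-\ge c$$

on that interval. For small $\delta$, the voltage $V_i$ therefore exceeds $u_i$ by time $\delta/M$, and it remains above $u_i$.

The set $N(t)=\{k:V_k(t)>u_k\}$ can only grow. So it is constant, and contains $i$, on some interval $[t_1,t_2]\subset[\bar t/2,\bar t]$ of length $\bar t/(4n)$.

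Apply (4) to $V(t_1)$ and $V(t_2)$. For $k\in N$, $V_k$ does not fall while $E_k$ falls. For $k\notin N$, $V_k$ changes by at most $\delta$. The left side of (4) is therefore at most $C\delta$.

On the other hand, $E_i$ falls by at least $r_0\bar t/(4n)$, where $r_0$ is the smallest forcing rate on $\mathcal B$. So $\|V(t_2)-V(t_1)\|$ is bounded below independently of $\delta$. This is a contradiction for small $\delta$. The second inequality of (C3) follows by reversing all signs.

Since $p^*$ was arbitrary, (C3) holds on $\Omega$. Together with (15), it shows that along every relay trajectory

$$|V_k(t)-u_k|\ \text{ is nonincreasing for each }k. \tag{16}$$

#### 2) Necessity of (C1)

Fix $i\ne k$. Start two scenarios from the same state at $p^*$. Give them common references $u_i>V_i^*$ and $u_l=V_l^*$ for $l\ne i,k$, and take $u_k^1>V_k^*>u_k^2$.

By (16), $\Delta V_l\equiv0$ for $l\ne i,k$. By (15), for small $t$,

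$$\Delta E_i=O(t^2),\qquad\Delta E_k=(r_k^++r_k^-)t+O(t^2).$$

Solving rows $i$ and $k$ of $\Delta E=A\,\Delta V+O(t^2)$ gives

$$\Delta V_i=\frac{-A_{ik}(r_k^++r_k^-)}{A_{ii}A_{kk}-A_{ik}A_{ki}}\,t+O(t^2),$$

with the coefficients evaluated at $p^*$. The denominator is positive and $\Delta V_i\ge0$. Hence $A_{ik}\le0$.

This has a consequence that is used twice below. If $V(0)\succeq u$, then (16) gives $\dot V\preceq0$. Wherever $V_l>u_l$, (C1) then gives $A_{ll}\dot V_l\le\dot E_l=-r_l^-$. Therefore

$$V(0)\succeq u\quad\Longrightarrow\quad V_l(t)=u_l\ \text{ for }t\ge C\big(V_l(0)-u_l\big). \tag{17}$$

#### 3) Necessity of (C2)

Suppose that $G_{ik}(p^*)<0$. Choose $\sigma>0$ small, and then $\delta>0$ much smaller than $\sigma$. The constants below depend on neither. The lower scenario starts at $p^*$ with

$$u_i=V_i^*-\sqrt\sigma,\qquad u_k=V_k^*-\sigma,\qquad u_l=V_l^*\quad(l\ne i,k).$$

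The upper scenario differs only in that $E_k(0)$ is larger by $\delta$. Both have $V(0)\succeq u$, and their relay trajectories satisfy $\Delta V\succeq0$.

By (17), at some time $t_1=O(\sigma)$ all voltages other than $V_i$ equal their references in both trajectories. For small $\sigma$, $V_i$ stays above $u_i$ in both on $[0,t_1]$. For $l\ne i,k$, (16) and (17) give

$$0\le\Delta V_l\le C\delta,\qquad\int_0^{t_1}\Delta V_l\,dt\le C\delta^2 . \tag{18}$$

Before time $\sigma/M$, units $i$ and $k$ are on their lower limits in both trajectories. Hence $|\Delta\dot E_i|+|\Delta\dot E_k|\le C\|\Delta V\|$. Lemma 1(a), which needs only (C1) here, can be applied with the trajectories exchanged. It gives

$$\|\Delta V\|\le C\big(|\Delta E_i|+|\Delta E_k|+\delta\big).$$

By Gronwall's inequality, $\|\Delta V\|\le C\delta$ on this interval. For small $\sigma$ it follows that $\Delta E_k\ge\delta/2$ there. Also $\Delta E_k\le C\Delta V_k$, by (C1) and $\Delta V\succeq0$. Therefore

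$$\int_0^{t_1}\Delta V_k\,dt\ge c\sigma\delta . \tag{19}$$

Near $p^*$, use $E_i$ and the $V_l$ with $l\ne i$ as coordinates. In these coordinates $\partial f_i/\partial V_l=G_{il}$. So on $[0,t_1]$,

$$\Delta\dot E_i=a(t)\Delta E_i+\sum_{l\ne i}g_l(t)\Delta V_l,\qquad\Delta E_i(0)=0,$$

with bounded coefficients and $g_k(t)\le-c$. Variation of constants, (18) and (19) give

$$\Delta E_i(t_1)\le-c\sigma\delta+C\delta^2<0 .$$

At time $t_1$ all other voltages agree, and $A_{ii}>0$. Hence $\Delta V_i(t_1)<0$, which is a contradiction.

#### 4) Necessity of (L1)

Now assume high-gain monotonicity under load shedding. The lower scenario starts at $p^*$, with a fixed $u_i<V_i^*$ and with $u_k=V_k^*$ for $k\ne i$. The upper scenario has the same $E(0)$, $e(0)$ and $u$, but $q_l$ is larger by $\delta$.

The order at $t=0$ gives $0\preceq\Delta V(0)\preceq C\delta\mathbf 1$. By (17), $\Delta V_k=0$ for all $k\ne i$ at some time $t_1=O(\delta)$. Until then, both trajectories are within $O(\delta)$ of $p^*$, and unit $i$ is on its lower limit in both. So $\Delta E_i(t_1)=O(\delta^2)$, that is,

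$$A_{ii}\,\Delta V_i(t_1)+\delta\,\frac{\partial\Phi_i}{\partial q_l}=O(\delta^2).$$

Since $\Delta V_i(t_1)\ge0$, letting $\delta\to0$ gives (L1). This completes the proof of Theorem 1. ∎

### C. Consequences for Voltage Control

The first consequence concerns recovery from undervoltage.

*Corollary 1*: Let Assumptions 1 and 2 and (C1)–(C3) hold. Take a scenario with $V(0)\preceq u$, and a box $\mathcal B$ as in Theorem 2. Let $\tilde V$ be produced from the same $E(0)$ and $q$ by any measurable excitation within the limits. If this trajectory stays in $\mathcal B$ and $\tilde V(t)\preceq u$ for all $t$, then for large $K$

$$V(t)\succeq\tilde V(t)-CK^{-1/2}\mathbf 1\qquad\text{for all }t\ge0,$$

where $C$ does not depend on the competing excitation.

*Proof*: Apply Lemma 2 to $V$ and $\tilde V$, with $s_i=t_i^1$ from the proof of Theorem 2. We have $\tilde e_i-e_i\le w_i^1$, so Lemma 3(b) controls the integral in (11). After time $s_i$, $V_i\ge u_i-e_i^+/K_i-\sqrt2\gamma_i$, while $\tilde V_i\le u_i$. So (11) holds with $\eta=O(K^{-1/2})$. ∎

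The competing excitation may be centralized and computed with full knowledge of the model.

The second consequence tells when monotonicity can be obtained by adjusting the limiters.

*Corollary 2*: Let Assumption 1, (C1) and (C2) hold near $p^*$. Let $\rho$ be the spectral radius of $R=\operatorname{diag}(Z_{ii})^{-1}Z-I$ at $p^*$. If $\rho<1$, some limits satisfying Assumption 2 make the system high-gain monotone at fixed load on a box around $p^*$. If $\rho>1$, no such limits exist.

*Proof*: Condition (C3) reads $r^-\succeq Rr^+$ and $r^+\succeq Rr^-$, with $R$ nonnegative. Adding these gives $Rx\preceq x$ for the positive vector $x=r^++r^-$, so $\rho\le1$. If $\rho<1$, choose the limits so that $r^\pm(p^*)=\theta(I-R)^{-1}\mathbf 1$, for any $\theta>0$. Then Assumption 2 and (C3) hold strictly at $p^*$, and hence nearby. ∎

The last consequence allows $q$ to be a load state, such as a vector of motor speeds.

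*Corollary 3*: Let $\dot q=g(V,q)$, where $g$ is $C^1$ and each $g_l$ is nondecreasing in every argument other than $q_l$. Put $\nu=-Z(\partial\Phi/\partial q)g$. Let Assumptions 1 and 2, (C1), (C2), (L1) and (L2) hold, and replace (C3) by

$$Z_{ii}r_i^\mp\ge\sum_{k\ne i}Z_{ik}r_k^\pm\pm\nu_i .$$

If all $\tau_i=0$ and all $\Delta u_i\ge d_i/K_i$, then ordered scenarios satisfy $\Delta V\succeq0$ and $\Delta q\succeq0$ while both remain in $\Omega$. This holds for any positive gains.

*Proof*: Work on a finite time interval and in a compact box containing both trajectories. Since $\dot V=Z\dot E+\nu$, we still have $\dot y\le\beta_iw$, so Lemma 3 holds. As in Theorem 2, (11) holds on this interval with $\eta=0$.

In the proof of Lemma 2, include the running maxima of $-\Delta q_l$ in $\mu$. Where $\Delta q_l<0$, the assumption on $g$ gives $\Delta\dot q_l\ge-C\mu$. Hence $\mu(t)\le C\int_0^t\mu\,dt'$, and $\mu\equiv0$. ∎

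## VI. Examples

Consider two converters with $K_q=0$ and equal outlet reactances, joined by a lossless line, in the decoupled model. After shifting the origin to an operating point and rescaling $E$,

$$V=\begin{bmatrix}1&z\\ z&1\end{bmatrix}E,\qquad T_i\dot E_i=e_i,\qquad0<z<1 . \tag{20}$$

Take $\tau_i=0$, $K_i=K$, and a fixed $\xi>0$. The matrix $Z$ is diagonally dominant, and (C1) and (C2) hold.

### A. Dominance Does Not Suffice without Limits

Let $T_1=T_2=1$, and remove the limits. With $\Delta u=0$ and $\Delta E(0)=(0,\xi)$,

$$\Delta V_1(t)=\xi\exp(-Kt)\big[z\cosh(zKt)-\sinh(zKt)\big].$$

This is negative once $\tanh(zKt)>z$, and its minimum does not depend on $K$. With limits $\pm1$, condition (C3) holds, and Theorem 2 reduces the reversal to $O(1/K)$.

### B. The Reference Margin Is Sharp

Keep $T_1=T_2=1$ and the limits $\pm1$, so $d_i=2$. Given $0\le\theta<1$, choose $z>\theta$. Take $E^1(0)=(0,\xi)$ and $u^1=(\theta/K)\mathbf 1$, and let scenario 2 be the negative of scenario 1. Then $\Delta u_i=\theta d_i/K$ and $V^2=-V^1$.

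For large $K$, both voltages in scenario 1 fall at the rate $1+z$ until unit 1 enters its linear band. Unit 2 then stays on its limit for at least the further time $(1-z)\xi/(1+z)$. During that time,

$$\dot V_1=K(u_1-V_1)-z,$$

so $KV_1$ approaches $\theta-z<0$ at the exponential rate $K$. Thus $V_1^1<0<V_1^2$ at some time. The margin $d_i/K_i$ cannot be replaced by any smaller fixed multiple.

### C. A Fast Unit beside a Slow Unit

Take $z=1/2$, limits $\pm1$, $T_1=1$ and $T_2=1/4$. The forcing rates are 1 and 4, so (C3) fails for unit 1. With $u=0$, the relay trajectory from $V(0)=-(3,8)\xi$ is linear between the following values.

| $t$ | $0$ | $\xi$ | $2\xi$ | $3\xi$ |
|---|---|---|---|---|
| $V_1$ | $-3\xi$ | $0$ | $\xi$ | $\xi/4$ |
| $V_2$ | $-8\xi$ | $-3.5\xi$ | $0$ | $0$ |

Start a second scenario from the state reached at $t=\xi$. Its internal voltages are larger by $(\xi,4\xi)$. Yet at $t=2\xi$ its first terminal voltage is lower by $3\xi/4$. A difference in speed between two units can thus destroy monotonicity, even though $Z$ is positive and diagonally dominant.

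## VII. Conclusions

For the voltage subsystem with limited exciters, a P-matrix network Jacobian and excitation reserve, monotonicity at fixed load in the high-gain limit is equivalent to (C1)–(C3). With local drift, adding (L1) gives the exact condition for load shedding. The diagonal dominance observed in [7] is therefore decisive once the excitation limits are modeled, provided it is weighted by the field-forcing rates. This matters when fast converters operate near slow machines.

At finite gain the order is approximate, except under the stated reference margin with lag-free exciters. Condition (L2) has not been shown to be necessary when the drift is not local. Swing dynamics, staged load shedding and converter current limiting are not covered, and remain for future work.
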